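# An Instance-Optimal Distributed Algorithm for Stochastic Aggregative Games without Strong Monotonicity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider Nash equilibrium seeking in stochastic aggregative games over time-varying networks, with one gradient sample and one communication round per iteration. Wang, Yi and Chen obtained a mean-square rate of $\mathcal O(1/k)$ under restricted strong monotonicity with a known modulus, and their leading constant depends on the network. We give an algorithm that attains $\mathcal O(1/k)$ under a Minty condition and an error bound whose constant is unknown. Its leading constant is free of the network. For almost every linear perturbation of the costs, the Minty condition alone suffices. Under mild noise conditions, the algorithm then attains the exact local minimax constant of centralized estimation. This covers almost every monotone game with Lipschitz gradients and arbitrary compact convex strategy sets. For monotone games with a unique equilibrium, we also show that the error bound is necessary for a locally uniform $\mathcal O(1/k)$ rate.

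## 1. Introduction

In an aggregative game, a player is affected by its rivals only through the sum of all strategies. Cournot markets, vehicle charging and congestion control are standard examples. In such systems the costs are often expectations that can only be sampled, and no coordinator announces the sum. The players must then compute a Nash equilibrium (NE) from noisy gradients and messages between neighbors.

Many distributed gradient methods for this task build on the aggregate tracking scheme of [2]. For stochastic games, [3] uses growing numbers of samples and communication rounds per iteration, and [4] treats monotone games by Tikhonov regularization. The work closest to ours is that of Wang, Yi and Chen [1], who combine tracking with the operator extrapolation of [5]. They assume that the pseudo-gradient $\phi$ satisfies

$$\langle\phi(x),x-x^*\rangle\ge 2\mu\widehat D(x,x^*)\qquad\forall x\in X,\tag{1}$$

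where $\mu>0$ and $\widehat D(x,x^*)\ge\frac12\|x-x^*\|^2$ is a Bregman divergence. With one sample and one communication round per iteration, their Theorem 1 gives an $\mathcal O(1/k)$ bound with leading constant

$$\limsup_{k\to\infty}k\,\mathbb E\widehat D(x_k,x^*)\le 8(c_2+4\nu^2)/\mu^2 .\tag{2}$$

Here $\nu^2$ bounds the noise variance. The constant $c_2$ contains the factor $N/(1-\beta)^2$, where $N$ is the number of players and $\beta$ is the mixing rate of the network. The method has since been extended to multi-cluster games under a similar condition [6].

This leaves three questions. Is strong monotonicity needed for the rate $1/k$? Must the players know $\mu$? What is the best constant for a given game?

Partial answers are known without a network. Averaged stochastic approximation attains the optimal covariance for smooth equations [7]. Duchi and Ruan [8] obtained the optimal covariance in constrained optimization, and Davis, Drusvyatskiy and Jiang [9] obtained it for variational inequalities. The latter result assumes a smooth operator, a locally smooth solution map and an active manifold. For unconstrained problems with a Minty condition and an error bound, [10] proves the rate $\mathcal O(k^{-1/3})$, and $\mathcal O(1/k)$ for affine operators. If the error-bound constant is known, one can also reach $\mathcal O(1/k)$ by tuning geometrically growing batches to it, as in [14]. Recent worst-case results for monotone problems, such as [11], control a residual and do not identify the constant of an individual problem.

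| Literature | Network | Main condition | Guarantee |
|---|---|---|---|
| [1] | time-varying | (1), with $\mu$ known | $\mathcal O(1/k)$, network-dependent constant |
| [10] | none | Minty and error bound, no constraints | $\mathcal O(k^{-1/3})$ |
| [9] | none | smoothness and an active manifold | optimal covariance |
| Theorem 1(a) | time-varying | Minty and error bound, constant unknown | $\mathcal O(1/k)$, network-free leading constant |
| Theorem 1(b) | time-varying | Minty, almost every game | optimal covariance and mean-square constant |

*Table 1. Guarantees after $k$ samples per player. Rates refer to the mean-square error. The last row uses the noise conditions of Theorem 1(b).*

We answer the three questions with one algorithm, which uses one sample and one communication round per iteration. It needs only $N$ and an upper bound on the Lipschitz constant.

- It attains $\mathcal O(1/k)$ on a class that contains every game of [1] and almost every monotone game (Proposition 1 and Theorem 1(a)).
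- For almost every such game, it has the smallest asymptotic error that a centralized estimator can achieve in the local minimax sense (Theorems 1(b) and 2). We assume no smoothness beyond Lipschitz gradients and no constraint qualification.
- Among monotone games with a unique NE and Gaussian noise, it has a locally uniform $\mathcal O(1/k)$ rate whenever any method does (Theorem 3).

Several ingredients are borrowed. The inner iteration is the extragradient method [12], whose linear convergence under an error bound goes back to [13]. We write it in terms of Robinson's normal map [16], which was used for stochastic gradient methods in [17]. Choosing batch sizes from observed residuals is in the spirit of [15]. The output is a version of Le Cam's one-step estimator [18, Section 5.7], and Newton steps computed from stochastic gradients alone appear in [19]. For monotone maps, our genericity statement is close to Mignot's differentiability theorem [20]. The lower bound follows the Hájek–Le Cam approach of [8, 9].

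The new algorithmic elements are a batch rule that adapts to the error bound without logarithmic loss, and a correction obtained by solving a game with a magnified residual. The correction is distributed and needs differentiability at only one point.

Section 2 states the problem and the assumptions. Section 3 presents the algorithm and the results, which are proved in Section 4. Section 5 gives examples, and Section 6 concludes.

**Notations:** $\|\cdot\|$ is the Euclidean or operator norm, and $\|V\|_p=(\mathbb E\|V\|^p)^{1/p}$ for a random vector $V$. The Euclidean projection onto $X=\prod_iX_i$ is $\Pi$; it acts separately on each player's block. The centered normal law with covariance $\Sigma$ is $\mathsf N(0,\Sigma)$.

## 2. Problem Formulation

### 2.1 Problem Statement

Player $i\in\{1,\dots,N\}$ chooses $x_i\in X_i\subset\mathbb R^m$ to minimize

$$f_i(x_i,\sigma(x))=\mathbb E[\psi_i(x_i,\sigma(x);\xi_i)],\qquad \sigma(x)=\sum_{j=1}^Nx_j .$$

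Let $F_i(x_i,z)=\nabla_1f_i(x_i,z)+\nabla_2f_i(x_i,z)$ and $\phi(x)=(F_i(x_i,\sigma(x)))_{i=1}^N$.

In round $k$, player $i$ receives messages from a set $\mathcal N_{i,k}$ of neighbors and evaluates one stochastic gradient $q_i(x_i,z;\xi_{i,k})$. The weight matrices $W_k=[w_{ij,k}]$ are deterministic, with $w_{ij,k}=0$ for $j\notin\mathcal N_{i,k}$. The vectors $\xi_k=(\xi_{i,k})_{i=1}^N$ are i.i.d. with law $\mathbb P$. Their components may be dependent.

For $u\in\mathbb R^{mN}$, the *game tilted by $u$* has costs $f_i+\langle u_i,x_i\rangle$ and stochastic gradients $q_i+u_i$. In a Cournot game, a tilt changes the unit production costs. Under Assumption 2 below, the equilibrium set of the tilted game is nonempty and equals

$$\mathrm{NE}(u)=\{x\in X:\ \langle\phi(x)+u,x'-x\rangle\ge0\ \ \forall x'\in X\};\tag{3}$$

see [22, Proposition 1.4.2 and Corollary 2.2.5]. "Almost every game" refers to Lebesgue-almost every tilt.

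### 2.2 Assumptions

With $p=2$, Assumptions 1–4 describe the model of [1]. We make explicit the self-loops that Lemma 1 requires.

**Assumption 1.** Each $W_k$ is doubly stochastic. We have $i\in\mathcal N_{i,k}$, and $w_{ij,k}\ge\eta>0$ for all $j\in\mathcal N_{i,k}$. The union of the graphs of any $B$ consecutive rounds is strongly connected.

**Lemma 1** ([21]; also [1, Lemma 1]). Let $\Phi(k,s)=W_k\cdots W_s$, $\theta=(1-\eta/(4N^2))^{-2}$ and $\beta=(1-\eta/(4N^2))^{1/B}$. Under Assumption 1, $|[\Phi(k,s)]_{ij}-1/N|\le\theta\beta^{k-s}$ for all $k\ge s$.

**Assumption 2.** Each $X_i$ is nonempty, compact and convex. Each $f_i$ is continuously differentiable, and $f_i(x_i,\sigma(x))$ is convex in $x_i$ when the rivals' strategies are fixed.

Put $M_H=\sum_i\max_{x_i\in X_i}\|x_i\|$, $\tilde C=\theta M_H+2\theta M_H/(1-\beta)$ and $\mathcal Z=\{z\in\mathbb R^m:\|z\|\le N\tilde C+M_H\}$.

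**Assumption 3.** The map $\phi$ is $L$-Lipschitz on $X$. For each $x_i\in X_i$, the map $F_i(x_i,\cdot)$ is $L_{fi}$-Lipschitz on $\mathcal Z$.

**Assumption 4.** There are $p\ge2$ and $\nu>0$ such that, for all $x\in X$ and $z\in\mathcal Z^N$, the noise

$$\zeta(x,z;\xi)=\big(q_i(x_i,z_i;\xi_i)-F_i(x_i,z_i)\big)_{i=1}^N\tag{4}$$

has mean zero and satisfies $\|\zeta(x,z;\xi)\|_p\le\nu$.

Fix a step size $0<\alpha\le1/(2L)$. The natural residual and the normal map are

$$r(x)=\|x-\Pi(x-\alpha\phi(x))\|,\qquad G(y)=\alpha\phi(\Pi y)+y-\Pi y,\tag{5}$$

for $x\in X$ and $y\in\mathbb R^{mN}$. The following assumption replaces (1).

**Assumption 5.**
(a) (Minty condition) There is $x^*\in X$ with $\langle\phi(x),x-x^*\rangle\ge0$ for all $x\in X$.
(b) (Error bound) There is $\gamma\ge1$ with $\|x-x^*\|\le\gamma\,r(x)$ for all $x\in X$.

Part (a) is (1) with $\mu=0$, and it holds in every monotone game. By continuity of $\phi$, it implies that $x^*$ is an NE. Part (b) makes this NE unique. The point $y^*=x^*-\alpha\phi(x^*)$ satisfies $\Pi y^*=x^*$ and $G(y^*)=0$.

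A game satisfying Assumption 5 is called *regular* if $\Pi$ and $G$ are differentiable at the single point $y^*$. In that case we write

$$P=\nabla\Pi(y^*),\qquad J=\nabla G(y^*),\qquad H=\alpha PJ^{-1}.\tag{6}$$

Lemma 2 shows that $J$ is invertible and that $-H$ is the derivative of the equilibrium with respect to the tilt. At an interior equilibrium, $H=\nabla\phi(x^*)^{-1}$.

The last assumption is used only to identify the exact constant.

**Assumption 6.** The map $(x,z)\mapsto\zeta(x,z;\cdot)$ is continuous from $X\times\mathcal Z^N$ into $L^2(\mathbb P)$.

Let $z(x)=(\sigma(x),\dots,\sigma(x))$, $\zeta^*(\xi)=\zeta(x^*,z(x^*);\xi)$ and $\Sigma=\mathbb E[\zeta^*\zeta^{*T}]$.

## 3. Algorithm Design and Main Results

### 3.1 Distributed Extragradient Algorithm with Residual Correction

The algorithm estimates the zero $y^*$ of $G$ and reports the projection of the estimate. It has a *main* thread and an *auxiliary* thread. Each thread holds a point $y_k$, the strategy profile $x_k=\Pi y_k$, and its own aggregate tracker. Player $i$ stores the $i$-th blocks. Both trackers are updated in every round as in [2]:

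$$\hat v_{i,k+1}=\sum_{j\in\mathcal N_{i,k}}w_{ij,k}v_{j,k},\qquad v_{i,k+1}=\hat v_{i,k+1}+x_{i,k+1}-x_{i,k},\qquad v_{i,1}=x_{i,1}.\tag{7}$$

Each round is assigned to exactly one thread. Using the variables of that thread, player $i$ draws one gradient and forms

$$g_{i,k}=\alpha\,q_i(x_{i,k},N\hat v_{i,k+1};\xi_{i,k})+y_{i,k}-x_{i,k}.\tag{8}$$

We use two subroutines, which each player executes on its own block.

- $\mathrm{Batch}(y,b)$: the thread moves to $y$ and stays there until it has been assigned $b$ rounds. It returns the average of (8) over these rounds.
- $\mathrm{EG}(y,u,K,b)$: the thread repeats the following step $K$ times and returns the final $y$:

$$y'=y-\mathrm{Batch}(y,b)+u,\qquad y\leftarrow\Pi y+y'-\Pi y'-\mathrm{Batch}(y',b)+u.\tag{9}$$

Step (9) is an extragradient step for the equation $G(y)=u$. We write $y(t)$ and $g(t)$ for the point and the sample of the $t$-th *main* round, and use the same convention for other quantities. Their averages over the first $t$ main rounds are $\bar y_t$ and $\bar g_t$.

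---

**Algorithm 1.** Distributed extragradient method with residual correction

*Initialize:* Both threads and the estimate $\hat y$ start at a point $y^0\in X$.

**Main thread.** For $j=0,1,2,\dots$, with $T=2^j$:

1. Compute $g=\mathrm{Batch}(y^j,T)$. Player $i$ sets $a_i=\sqrt T\|g_i\|$.
2. Run $\mathrm{Batch}(y^j,T)$ again. In every round from the first to the last round of this batch, update $a_i\leftarrow\max_{i'\in\mathcal N_{i,k}}a_{i'}$.
3. Player $i$ takes $K$ to be the largest power of two not exceeding $\min\{1+a_i,T^{1/4}\}$. Compute $y^{j+1}=\mathrm{EG}(y^j,0,K,T/K)$.

**Correction.** After main round $t=\ell^6$, for $\ell=1,2,\dots$, assign the next $2\ell^4$ rounds to the auxiliary thread and compute

$$\tilde y=\mathrm{EG}(\bar y_t,\ \ell^2\bar g_t,\ \ell,\ \ell^3),\qquad \hat y\leftarrow\bar y_t-\ell^{-2}(\tilde y-\bar y_t).\tag{10}$$

Then resume the main thread where it stopped.

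**Output.** After round $k$, report $\hat x_k=\Pi\hat y_k$, where $\hat y_k$ is the current value of $\hat y$.

---

Each message contains $2m+1$ numbers. In Step 2, every $B$ rounds spread the maximum to at least one more player, until all have it. Hence all players use the same $K$ once $T\ge(N-1)B$. In the finitely many earlier epochs, each player follows its own value of $K$.

Epoch $j$ always takes $4T$ main rounds, so the assignment of rounds to threads is deterministic. Correction $\ell$ ends at round $\ell^6+\mathcal O(\ell^5)$. The auxiliary thread therefore uses a vanishing fraction of the samples.

Step 3 takes more extragradient steps when the measured residual is large, which removes the need to know $\gamma$. In (10), the point $\tilde y$ approximately solves $G(y)=\ell^2\bar g_t$, so $\ell^{-2}(\tilde y-\bar y_t)$ approximates the Newton step $J^{-1}\bar g_t$. The division by $\ell^2$ also suppresses the noise of the auxiliary thread.

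### 3.2 Main Results

We first describe the games that are covered. The proof is in Section 4.2.

**Proposition 1.** Let Assumptions 2 and 3 hold.

(a) Condition (1) implies Assumption 5 with $\gamma=1+3/(2\alpha\mu)$.

(b) For every $u$ outside a Lebesgue-null set, if the game tilted by $u$ satisfies Assumption 5(a), then it satisfies Assumption 5(b) and is regular.

From now on, $C$ denotes a finite constant that depends only on $\gamma$, $N$, $p$ and $\alpha\nu$, and may change from line to line. The terms $\mathcal O(\cdot)$ and $o(\cdot)$, and the meaning of "large", may depend on the game and the network. We set $p'=2$ if $p>2$, and $p'=1$ if $p=2$.

Let $\bar\zeta_t$ be the average of the noise (4) over the first $t$ main rounds. The next result, proved in Section 4.3, controls the main thread.

**Proposition 2.** Under Assumptions 1–5, for all large $t$,

$$\|y(t)-y^*\|_p+\|\bar y_t-y^*\|_p+\|\bar g_t\|_p\le C/\sqrt t.\tag{11}$$

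If the game is regular, then also

$$\|\bar g_t-J(\bar y_t-y^*)-\alpha\bar\zeta_t\|_{p'}=o(t^{-1/2}).\tag{12}$$

Our main theorem is proved in Section 4.4.

**Theorem 1.** Let Assumptions 1–5 hold, and run Algorithm 1 with any $0<\alpha\le1/(2L)$.

(a) We have $\mathbb E\|\hat x_k-x^*\|^2=\mathcal O(1/k)$. More precisely,

$$\limsup_{k\to\infty}\sqrt k\,\|\hat x_k-x^*\|_p\le\limsup_{k\to\infty}\sqrt k\,\|\hat y_k-y^*\|_p\le C .\tag{13}$$

(b) If the game is regular and Assumption 6 holds, then

$$\Big\|\hat x_k-x^*+\frac1k\sum_{s=1}^kH\zeta^*(\xi_s)\Big\|_{p'}=o(k^{-1/2}).\tag{14}$$

Hence $\sqrt k(\hat x_k-x^*)$ converges in distribution to $\mathsf N(0,H\Sigma H^T)$. If $p>2$, then also

$$\lim_{k\to\infty}k\,\mathbb E\|\hat x_k-x^*\|^2=\operatorname{tr}(H\Sigma H^T).\tag{15}$$

Tilting preserves Assumptions 1–4 and 6, so Proposition 1(b) gives the following consequence.

**Corollary 1.** Let Assumptions 1–4 and 6 hold with $p>2$, and let $\phi$ be monotone. For almost every tilt, the tilted game has a unique NE and satisfies (15). Algorithm 1 then reaches mean-square error $\epsilon$ within $(\operatorname{tr}(H\Sigma H^T)+o(1))/\epsilon$ rounds as $\epsilon\to0$.

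The next corollary is stated in the setting of [1].

**Corollary 2.** Let Assumptions 1–4 and condition (1) hold. Without using $\mu$ or $\widehat D$, Algorithm 1 satisfies $\limsup_kk\,\mathbb E\widehat D(\hat x_k,x^*)\le C/(\alpha\mu)^2$. If the game is regular, Assumption 6 holds and $p>2$, then

$$\limsup_{k\to\infty}k\,\mathbb E\widehat D(\hat x_k,x^*)\le\frac{\operatorname{tr}\Sigma}{2\mu^2}.$$

The trace of $\Sigma$ is at most the variance bound in (2). The last estimate therefore removes $c_2$ from (2) and divides the remaining term by at least $64$. The exact constant (15) can be smaller by a further factor of order $N$ (Example 1).

To show that (15) cannot be improved, we perturb the sampling law. Call $S$ a *score* if it is a bounded measurable function of $\xi$ with values in some $\mathbb R^d$, such that $\mathbb ES=0$ and $\mathbb E[SS^T]=I$. For small $h\in\mathbb R^d$, let

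$$d\mathbb P_h=(1+h^TS)\,d\mathbb P,\qquad \phi_h(x)=\big(\mathbb E_h\,q_i(x_i,\sigma(x);\xi_i)\big)_{i=1}^N,$$

and let $x_h$ be any solution of the variational inequality for $\phi_h$ on $X$.

An *estimator* $\tilde x_k$ is any measurable, possibly randomized, function of $\xi_1,\dots,\xi_k$. This includes centralized methods that know every $\psi_i$ and observe all samples. For $c\in(0,\infty]$, define the local risk

$$\mathcal R_c(\tilde x)=\sup_{S}\ \sup_{\mathcal I\subset\mathbb R^d\text{ finite}}\ \liminf_{k\to\infty}\ \max_{h\in\mathcal I}\ \mathbb E_{h/\sqrt k}\min\big\{k\|\tilde x_k-x_{h/\sqrt k}\|^2,\,c\big\}.$$

**Theorem 2.** Let Assumptions 1–6 hold, let the game be regular with $\Sigma\ne0$, and let $Y\sim\mathsf N(0,H\Sigma H^T)$. Every sequence of estimators satisfies

$$\mathcal R_c(\tilde x)\ge\mathbb E\min\{\|Y\|^2,c\}.$$

In particular, $\mathcal R_\infty(\tilde x)\ge\operatorname{tr}(H\Sigma H^T)$. Algorithm 1 attains equality for every finite $c$.

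Finally, the error bound cannot be dropped from Theorem 1(a).

**Theorem 3.** Let Assumptions 1–3 hold, and let $\phi$ be monotone with a unique NE $x^*$. Let the stochastic gradients of the game tilted by $u$ be $F_i+u_i+\xi_{i,k}$, with $\xi_k\sim\mathsf N(0,I)$. The following are equivalent.

(i) Assumption 5(b) holds.

(ii) Algorithm 1 satisfies $\sup_k\sup_{\|u\|\le k^{-1/2}}k\,\mathbb E_u\operatorname{dist}(\hat x_k,\mathrm{NE}(u))^2<\infty$.

(iii) Some sequence of estimators based on $u+\xi_1,\dots,u+\xi_k$ satisfies the bound in (ii).

**Remark 1.** Our constants are asymptotic, whereas [1] gives an explicit bound for every $k$. The network affects how soon the limits are approached, and we do not optimize this transient. For games that satisfy (1) but are not regular, the leading constant is free of the network, but we do not claim that it is always smaller than (2). Such games occur only for a null set of tilts.

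## 4. Proof of Main Results

### 4.1 Preliminary Results

**Lemma 2.** Let Assumptions 2 and 3 hold.

(a) $G$ is $\frac32$-Lipschitz. Moreover, $G(y)=-\alpha u$ if and only if $y=x-\alpha(\phi(x)+u)$ for some $x\in\mathrm{NE}(u)$. In that case $x=\Pi y$.

(b) For $x\in X$, the point $y_x=x-\alpha\phi(x)$ satisfies $\|x-\Pi y_x\|=r(x)$ and $\|G(y_x)\|\le\frac32r(x)$.

(c) For all $y$ and all $x^*\in X$, we have $\langle G(y),\Pi y-x^*\rangle\ge\alpha\langle\phi(\Pi y),\Pi y-x^*\rangle$.

(d) Under Assumption 5, with $\Gamma=1+\frac32\gamma$,

$$\|y-y^*\|\le\Gamma\|G(y)\|\qquad\forall y.\tag{16}$$

Every $x\in\mathrm{NE}(u)$ satisfies $\|x-x^*\|\le\alpha\Gamma\|u\|$. If the game is regular, then $J$ is invertible, and $x=x^*-Hu+o(\|u\|)$ uniformly over $x\in\mathrm{NE}(u)$.

**Proof.** (a) Both $\Pi$ and $I-\Pi$ are nonexpansive, and $\alpha L\le\frac12$. The second claim holds because $x\in\mathrm{NE}(u)$ is equivalent to $x=\Pi(x-\alpha(\phi(x)+u))$.

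(b) With $x'=\Pi y_x$, we have $G(y_x)=x-x'+\alpha(\phi(x')-\phi(x))$.

(c) This is the projection inequality $\langle y-\Pi y,\Pi y-x^*\rangle\ge0$.

(d) Let $x=\Pi y$. Then $y-G(y)=y_x$, so $r(x)=\|\Pi y-\Pi y_x\|\le\|G(y)\|$. Therefore

$$\|y-y^*\|\le\|G(y)\|+\|y_x-y^*\|\le\|G(y)\|+\tfrac32\|x-x^*\|\le\Gamma\|G(y)\|.$$

The bound on $\mathrm{NE}(u)$ now follows from (a). In a regular game, (16) gives $\|d\|\le\Gamma\|Jd\|$ for all $d$, so $J$ is invertible. By (16) and differentiability, every solution of $G(y)=-\alpha u$ satisfies $y-y^*=-\alpha J^{-1}u+o(\|u\|)$. Applying $\Pi$ finishes the proof. $\square$

For either thread, let $\kappa_k=\max_i\|N\hat v_{i,k+1}-\sigma(x_k)\|$ be the tracking error. Put $L_F=(\sum_iL_{fi}^2)^{1/2}$, $C_W=N\tilde C/(1-\beta)$ and $\omega=2(p-1)\alpha\nu$.

**Lemma 3.** Let Assumptions 1–4 hold. In every round, $\kappa_k\le N\tilde C$, and the sample (8) satisfies

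$$g_k=G(y_k)+\alpha\zeta_k+\alpha e_k,\qquad\|e_k\|\le L_F\kappa_k,\tag{17}$$

where $\zeta_k$ is the noise (4) at the query of round $k$.

Consider a call $\mathrm{Batch}(y,b)$ whose rounds are common to all players. Suppose these rounds are determined by the history $\mathcal F$ up to some time before the batch starts. Then the sum of $\kappa_k$ over the batch is at most $C_W$. If $b\ge b_0:=(L_FC_W/\nu)^2$, the error $\delta=\mathrm{Batch}(y,b)-G(y)$ satisfies

$$\big(\mathbb E[\|\delta\|^p\mid\mathcal F]\big)^{1/p}\le\omega/\sqrt b.\tag{18}$$

**Proof.** Unrolling (7), with $x_{j,0}=0$, gives

$$\hat v_{i,k+1}-\frac{\sigma(x_k)}N=\sum_{s=1}^k\sum_{j=1}^N\Big([\Phi(k,s)]_{ij}-\frac1N\Big)(x_{j,s}-x_{j,s-1}).$$

Suppose $x_s$ is constant for $k_0\le s\le k$. By Lemma 1, the norm of the right side is at most

$$\theta M_H\beta^{k-1}+2\theta M_H\sum_{s=2}^{k_0}\beta^{k-s}\le\tilde C\beta^{k-k_0}.$$

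The choice $k_0=k$ is always allowed. It gives $\kappa_k\le N\tilde C$ and $N\hat v_{i,k+1}\in\mathcal Z$, so (17) follows from Assumption 3. Taking $k_0$ to be the first round of a batch bounds the sum of $\kappa_k$ over that batch by $C_W$.

The query of round $k$ is determined by $\xi_1,\dots,\xi_{k-1}$, so the $\zeta_k$ are martingale differences. For Euclidean martingale differences $d_s$ and $p\ge2$, Burkholder's inequality [23] and Minkowski's inequality give

$$\Big\|\sum_sd_s\Big\|_p\le(p-1)\Big(\sum_s\|d_s\|_p^2\Big)^{1/2}.\tag{19}$$

Applied conditionally on $\mathcal F$, this bounds the left side of (18) by $\alpha(p-1)\nu/\sqrt b+\alpha L_FC_W/b$. For $b\ge b_0$, this is at most $\omega/\sqrt b$. $\square$

If the two batches in (9) have errors $\delta$ and $\delta'$, the step can be written as

$$y'=\Pi y-\alpha\phi(\Pi y)+u-\delta,\qquad y^+=\Pi y-\alpha\phi(\Pi y')+u-\delta'.\tag{20}$$

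Let $\rho=(1-3/(4\gamma^2))^{1/2}\in[\frac12,1)$ and $\tau=1/(1-\rho)$.

**Lemma 4.** Let Assumptions 2, 3 and 5 hold. Starting from $y^{(0)}$, let the $l$-th step (20) produce $y'=y^{(l-1/2)}$ and $y^+=y^{(l)}$. Put $\Delta_l=\|u-\delta_l\|+\|u-\delta_l'\|$. Then, for $l\ge1$,

$$\max\big\{\|y^{(l-1/2)}-y^*\|,\ \|y^{(l)}-y^*\|\big\}\le4\rho^l\|y^{(0)}-y^*\|+4\sum_{s=1}^l\rho^{l-s}\Delta_s.\tag{21}$$

**Proof.** First consider a step with $\Delta=0$, and put $x=\Pi y$, $x'=\Pi y'$ and $x^+=\Pi y^+$. The projection inequality for $x^+$ and Assumption 5(a) at $x'$ give

$$\|x^+-x^*\|^2\le\|x-x^*\|^2-\|x-x^+\|^2+2\alpha\langle\phi(x'),x'-x^+\rangle.$$

The projection inequality for $x'$ and the Lipschitz bound give, respectively,

$$2\alpha\langle\phi(x),x'-x^+\rangle\le\|x-x^+\|^2-\|x-x'\|^2-\|x'-x^+\|^2,$$

$$2\alpha\langle\phi(x')-\phi(x),x'-x^+\rangle\le\tfrac14\|x-x'\|^2+\|x'-x^+\|^2 .$$

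Combining these inequalities with Assumption 5(b), we get

$$\|x^+-x^*\|^2\le\|x-x^*\|^2-\tfrac34r(x)^2\le\rho^2\|x-x^*\|^2 .$$

Directly from (20), we also have $\|y'-y^*\|\le\frac32\|x-x^*\|$ and $\|y^+-y^*\|\le\frac74\|x-x^*\|$.

In a general step, $y'$ and $y^+$ each differ from their unperturbed values by at most $\Delta$. Hence

$$\|\Pi y^{(l)}-x^*\|\le\rho\|\Pi y^{(l-1)}-x^*\|+\Delta_l,$$

and the left side of (21) is at most $2\|\Pi y^{(l-1)}-x^*\|+\Delta_l$. Unrolling the recursion and using $2\le4\rho$ proves (21). $\square$

**Lemma 5.** Let $R$ be a Lipschitz map between Euclidean spaces with $R(0)=0$ and $R(d)=o(\|d\|)$ as $d\to0$. Then $\sup\{\|R(V)\|_{p'}:\|V\|_p\le\epsilon\}=o(\epsilon)$ as $\epsilon\to0$.

**Proof.** Fix $c>0$, and choose $\lambda>0$ such that $\|R(d)\|\le c\|d\|$ whenever $\|d\|\le\lambda$. Splitting on the event $\|V\|\le\lambda$ gives

$$\|R(V)\|_{p'}\le c\epsilon+\mathrm{Lip}(R)\,\lambda^{1-p/p'}\epsilon^{p/p'}.$$

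The last term is $o(\epsilon)$ because $p>p'$, and $c$ is arbitrary. $\square$

### 4.2 Proof of Proposition 1

(a) Assumption 5(a) is immediate. Write $D=\widehat D(\Pi y,x^*)$. By (1) and Lemma 2(c),

$$2\alpha\mu D\le\|G(y)\|\,\|\Pi y-x^*\|\le\|G(y)\|\sqrt{2D}.$$

Hence

$$\tfrac12\|\Pi y-x^*\|^2\le\widehat D(\Pi y,x^*)\le\frac{\|G(y)\|^2}{2\alpha^2\mu^2}\qquad\forall y.\tag{22}$$

Taking $y=y_x$ and using Lemma 2(b) gives $\|x-x^*\|\le r(x)+3r(x)/(2\alpha\mu)$.

(b) Let $\mathcal B$ be the set of points where $\Pi$ or $G$ is not differentiable, or where $\nabla G$ is singular. Lipschitz maps are differentiable almost everywhere by Rademacher's theorem, so $\det\nabla G=0$ almost everywhere on $\mathcal B$. By the area formula [24, Chapter 3], the measure of $G(\mathcal B)$ is at most $\int_{\mathcal B}|\det\nabla G|=0$.

The normal map of the tilted game is $G+\alpha u$. Fix $u$ outside the null set $-G(\mathcal B)/\alpha$, and suppose that the tilted game satisfies Assumption 5(a). For the rest of the proof, $\phi$, $G$ and $r$ refer to this game. At every zero of $G$, both $\Pi$ and $G$ are differentiable and $\nabla G$ is invertible.

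By Lemma 2(c), the function $y\mapsto\langle G(y),\Pi y-x^*\rangle$ is nonnegative. It vanishes at any zero $y_1$ of $G$. Its gradient at $y_1$, which is $\nabla G(y_1)^T(\Pi y_1-x^*)$, must therefore be zero. Thus $\Pi y_1=x^*$. By Lemma 2(a), $x^*$ is the only NE, so $r$ vanishes only at $x^*$.

Since $\nabla G(y^*)$ is invertible, there is $c$ such that $\|y-y^*\|\le c\|G(y)\|$ near $y^*$. As $x\to x^*$, we have $y_x\to y^*$. For $x$ near $x^*$, Lemma 2(b) then gives

$$\|x-x^*\|\le r(x)+\|y_x-y^*\|\le(1+\tfrac32c)\,r(x).$$

Outside an open neighborhood of $x^*$, the continuous function $r$ is bounded away from zero by compactness, and $\|x-x^*\|$ is bounded. This proves Assumption 5(b). The game is regular because $y^*\notin\mathcal B$. $\square$

### 4.3 Proof of Proposition 2

Each block of a point held by the main thread is either its initial value or a point of $X_i$ minus $\alpha$ times an average of sampled gradients. Hence $\|y(t)\|_p<\infty$ for every $t$, including in the early epochs.

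*Step 1: the starting points of the epochs.* Consider an epoch with $T\ge(N-1)B$ and $T^{3/4}\ge b_0$. All players use the same $K$, and (18) applies to every batch of the epoch. With $g$ the first batch average of the epoch, put

$$U=\sqrt T\|y^j-y^*\|,\qquad Z=\sqrt T\|g-G(y^j)\|,\qquad a=\sqrt T\max_i\|g_i\|,\qquad V_j=\|U\|_p .$$

By (18), $\|Z\|_p\le\omega$. Lemma 2(a) and (16) give

$$a\le\tfrac32U+Z,\qquad U\le\Gamma(\sqrt N a+Z).\tag{23}$$

The choice of $K$ ensures $\frac12\min\{a,T^{1/4}\}\le K\le1+a$. The upper bound on $K$ yields

$$\|\sqrt K\|_p\le\|K\|_p^{1/2}\le\big(1+\omega+\tfrac32V_j\big)^{1/2}.\tag{24}$$

Since $\sup_{a\ge0}a\rho^{a/2}=2/(e\ln(1/\rho))\le\tau$, the lower bound on $K$ and (23) yield

$$\rho^KU\le\rho^{T^{1/4}/2}U+\rho^{a/2}U\le\rho^{T^{1/4}/2}U+\Gamma(\sqrt N\tau+Z).\tag{25}$$

Let $\mathcal F$ be the history just before the call to EG. It determines $U$, $K$ and the rounds of the remaining batches of the epoch. By (18), each $\Delta_l$ has conditional $L^p$ norm at most $2\omega\sqrt{K/T}$. By (21), both points $y$ produced in the $l$-th step satisfy

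$$\sqrt T\,\big(\mathbb E[\|y-y^*\|^p\mid\mathcal F]\big)^{1/p}\le4\rho^lU+8\tau\omega\sqrt K.\tag{26}$$

Take $l=K$, take $L^p$ norms, and insert (24) and (25). Since the next epoch has parameter $2T$,

$$V_{j+1}\le4\sqrt2\Big[\rho^{T^{1/4}/2}V_j+\Gamma(\sqrt N\tau+\omega)+2\tau\omega\big(1+\omega+\tfrac32V_j\big)^{1/2}\Big].$$

For large $j$, the first term contributes at most $V_j/4$. By Young's inequality, the other two contribute at most $V_j/4+C$. Thus $V_{j+1}\le V_j/2+C$, and so $V_j\le C$ for all large $j$.

*Step 2: all points and their averages.* If main round $t$ lies in epoch $j$, then $t<8T$. The point $y(t)$ is either $y^j$ or one of the points in (26), with an $\mathcal F$-measurable index. By (24) and (26), $\|y(t)-y^*\|_p\le C/\sqrt t$ for large $t$. Summation gives, for large $t$,

$$\frac1t\sum_{s=1}^t\|y(s)-y^*\|_p\le C/\sqrt t.\tag{27}$$

An epoch with a common $K$ has at most $2+2T^{1/4}$ batches, and the other epochs contain a bounded total number of rounds. Lemma 3 therefore gives the deterministic bound

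$$\sum_{s=1}^t\kappa(s)=\mathcal O(t^{1/4}).\tag{28}$$

By (17),

$$\bar g_t=\frac1t\sum_{s=1}^tG(y(s))+\alpha\bar\zeta_t+\mathcal O(t^{-3/4}).\tag{29}$$

We have $\|G(y)\|\le\frac32\|y-y^*\|$, and $\|\bar\zeta_t\|_p\le(p-1)\nu/\sqrt t$ by (19). Together with (27), this proves (11).

In a regular game, Lemma 5 gives $\|G(y(s))-J(y(s)-y^*)\|_{p'}=o(s^{-1/2})$. Averaging over $s\le t$ and using (29) proves (12). $\square$

### 4.4 Proof of Theorem 1 and Corollary 2

Consider correction $\ell$, with $\ell$ large. Put $t=\ell^6$ and $u=\ell^2\bar g_t$. Let $\tilde y^{(0)}=\bar y_t,\dots,\tilde y^{(\ell)}=\tilde y$ be the iterates of the auxiliary thread. The resulting $\hat y$ is reported only in rounds $k=\ell^6+\mathcal O(\ell^5)$, so $k/t\to1$ uniformly over these rounds.

*Step 1: the rate.* By (11), $\|u\|_p\le C/\ell$. By (18), every batch error of the correction has $L^p$ norm at most $\omega\ell^{-3/2}$. Lemma 4 gives

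$$\max_{0\le l\le\ell}\|\tilde y^{(l)}-y^*\|_p\le C/\ell.\tag{30}$$

By (10),

$$\hat y-y^*=(1+\ell^{-2})(\bar y_t-y^*)-\ell^{-2}(\tilde y-y^*).\tag{31}$$

Hence $\|\hat y-y^*\|_p\le C\ell^{-3}=C/\sqrt t$. Since $\Pi$ is nonexpansive, part (a) follows.

*Step 2: the auxiliary thread computes a Newton step.* Assume that the game is regular. Without batch errors, step (9) is the Lipschitz map

$$\mathcal T(y,u)=\Pi y+y'-\Pi y'-G(y')+u,\qquad y'=y-G(y)+u .$$

At $(y^*,0)$ we have $y'=y^*$ and $\mathcal T=y^*$. By the chain rule, $\mathcal T$ is differentiable there, with derivative

$$(d,u)\mapsto Ad+A'u=Pd+(I-P-J)\big((I-J)d+u\big)+u .$$

Substituting $d=J^{-1}u$ shows that

$$AJ^{-1}u+A'u=J^{-1}u.\tag{32}$$

The matrix $A^l$ is the derivative at $y^*$ of the $l$-fold iterate of $\mathcal T(\cdot,0)$. Lemma 4, with all $\Delta_s=0$, therefore gives $\|A^l\|\le4\rho^l$.

Put $d_l=\tilde y^{(l)}-y^*-J^{-1}u$. By (32), $d_l=Ad_{l-1}+R_l$, where $R_l$ is the sum of two terms:

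- The first-order remainder of $\mathcal T$ at $(\tilde y^{(l-1)},u)$. By (30) and Lemma 5, its $L^{p'}$ norm is $o(1/\ell)$, uniformly in $l$.
- The difference $\tilde y^{(l)}-\mathcal T(\tilde y^{(l-1)},u)$. By (20), its norm is at most $\|\delta_l\|+\|\delta'_l\|$, so its $L^{p'}$ norm is at most $2\omega\ell^{-3/2}$.

Since $\|d_0\|_{p'}=\mathcal O(1/\ell)$, it follows that

$$\|d_\ell\|_{p'}\le4\rho^\ell\|d_0\|_{p'}+4\tau\max_l\|R_l\|_{p'}=o(1/\ell).$$

Insert $\tilde y-y^*=\ell^2J^{-1}\bar g_t+d_\ell$ into (31), and use (11) and (12). This gives

$$\|\hat y-y^*+\alpha J^{-1}\bar\zeta_t\|_{p'}=o(t^{-1/2}).\tag{33}$$

*Step 3: replacing the noise.* Let $\chi(x,z)=\mathbb E\|\zeta(x,z;\xi)-\zeta^*(\xi)\|^2$. This function is bounded by $4\nu^2$. By Assumption 6, it tends to zero as $(x,z)\to(x^*,z(x^*))$. So for every $\epsilon>0$ there is $c_\epsilon$ with

$$\chi(x,z)\le\epsilon+c_\epsilon\big(\|x-x^*\|+\max_i\|z_i-\sigma(x)\|\big).$$

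The terms $\zeta(s)-\zeta^*(\xi(s))$ are martingale differences, and hence are orthogonal. Therefore

$$t\,\Big\|\bar\zeta_t-\frac1t\sum_{s=1}^t\zeta^*(\xi(s))\Big\|_2^2\le\epsilon+\frac{c_\epsilon}t\sum_{s=1}^t\mathbb E\big[\|y(s)-y^*\|+\kappa(s)\big].$$

By (27) and (28), the right side tends to $\epsilon$. Since $\epsilon$ is arbitrary, the left side tends to zero.

The first $t$ main rounds form a deterministic subset of $\{1,\dots,k\}$. The average of $\zeta^*$ over this subset differs from $\bar\zeta^*_k=\frac1k\sum_{s=1}^k\zeta^*(\xi_s)$ by a vector with second moment $(1/t-1/k)\operatorname{tr}\Sigma=o(1/k)$. Thus (33) becomes

$$\|\hat y_k-y^*+\alpha J^{-1}\bar\zeta_k^*\|_{p'}=o(k^{-1/2}).\tag{34}$$

By (13) and Lemma 5, $\|\hat x_k-x^*-P(\hat y_k-y^*)\|_{p'}=o(k^{-1/2})$. This proves (14). The central limit theorem gives the limit law. If $p>2$, then $p'=2$, and (15) follows from $k\,\mathbb E\|H\bar\zeta^*_k\|^2=\operatorname{tr}(H\Sigma H^T)$.

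*Step 4: Corollary 2.* Assumption 5 holds by Proposition 1(a). The first claim follows from (22), (13) and the Lipschitz bound on $G$. Under the additional hypotheses, (34) and Lemma 5 give $\|G(\hat y_k)+\alpha\bar\zeta^*_k\|_2=o(k^{-1/2})$. Hence $k\,\mathbb E\|G(\hat y_k)\|^2\to\alpha^2\operatorname{tr}\Sigma$, and (22) gives the second claim. $\square$

### 4.5 Proof of Theorem 2

We use the local asymptotic minimax theorem [18, Theorem 8.11] in the following form. Let $(\mathbb P_h)$ be differentiable in quadratic mean at $0$, with Fisher information $I$. Let $h\mapsto x_h$ be differentiable at $0$, with derivative $Q$. Let $\mathcal L\ge0$ have convex sublevel sets that are symmetric about the origin. Then every sequence of estimators satisfies

$$\sup_{\mathcal I\text{ finite}}\liminf_{k\to\infty}\max_{h\in\mathcal I}\mathbb E_{h/\sqrt k}\,\mathcal L\big(\sqrt k(\tilde x_k-x_{h/\sqrt k})\big)\ge\int\mathcal L\,d\mathsf N(0,QQ^T).\tag{35}$$

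Randomized estimators are covered by appending an independent uniform variable to each sample.

Fix a score $S$. Because $S$ is bounded, $\sqrt{1+h^TS}=1+\frac12h^TS+\mathcal O(\|h\|^2)$ uniformly in $\xi$. The family $(\mathbb P_h)$ is therefore differentiable in quadratic mean, with Fisher information $I$. Moreover,

$$\phi_h(x)=\phi(x)+\Lambda(x)h,\qquad\Lambda(x)=\mathbb E[\zeta(x,z(x);\xi)S(\xi)^T].$$

By Assumptions 4 and 6, $\Lambda$ is bounded and continuous. Thus $x_h$ exists, and it belongs to $\mathrm{NE}(\Lambda(x_h)h)$. Lemma 2(d) shows first that $x_h\to x^*$, and then that

$$x_h=x^*+Qh+o(\|h\|),\qquad Q=-H\Lambda(x^*).\tag{36}$$

So (35) applies with $\mathcal L(v)=\min\{\|v\|^2,c\}$.

Let $d=\operatorname{rank}\Sigma$. Write $\zeta^*=\Lambda_0S_0$, where $\Lambda_0\Lambda_0^T=\Sigma$ and $S_0\in\mathbb R^d$ has mean zero and covariance $I$. Truncating $S_0$, centering it and normalizing its covariance produces scores that converge to $S_0$ in $L^2$. Along these scores, $\Lambda(x^*)\to\Lambda_0$. The right side of (35) then tends to $\mathbb E\min\{\|Y\|^2,c\}$, which proves the lower bound.

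For Algorithm 1, fix $S$ and $h$. Under $\mathbb P$, the log-likelihood ratio of $k$ samples from $\mathbb P_{h/\sqrt k}$ is

$$k^{-1/2}\sum_{s=1}^kh^TS(\xi_s)-\tfrac12\|h\|^2+o_{\mathbb P}(1).$$

By (14), it is jointly asymptotically normal with $\sqrt k(\hat x_k-x^*)$, and the limiting cross-covariance is $Qh$. Le Cam's third lemma [18, Example 6.7] states that, under $\mathbb P_{h/\sqrt k}$, the limit law of $\sqrt k(\hat x_k-x^*)$ is shifted by this cross-covariance. It is therefore the law of $Y+Qh$.

By (36), $\sqrt k(\hat x_k-x_{h/\sqrt k})$ converges in distribution to $Y$ under $\mathbb P_{h/\sqrt k}$. For finite $c$, the loss is bounded and continuous, so equality follows. $\square$

### 4.6 Proof of Theorem 3

(i) $\Rightarrow$ (ii). Monotonicity gives Assumption 5(a), and Assumption 4 holds with $p=4$. The output $\hat x_k$ is a fixed function of $u+\xi_1,\dots,u+\xi_k$. The likelihood ratio of these observations, relative to $u=0$, has second moment $e^{k\|u\|^2}\le e$. The Cauchy–Schwarz inequality and (13) give

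$$\mathbb E_u\|\hat x_k-x^*\|^2\le\sqrt e\,\big(\mathbb E_0\|\hat x_k-x^*\|^4\big)^{1/2}=\mathcal O(1/k).$$

By Lemma 2(d), $\operatorname{dist}(x^*,\mathrm{NE}(u))\le\alpha\Gamma k^{-1/2}$. This proves (ii).

(ii) $\Rightarrow$ (iii) is immediate.

(iii) $\Rightarrow$ (i). Suppose that (i) fails. For each $n\ge2$, there is $x^n\in X$ with $\|x^n-x^*\|>nr_n$, where $r_n=r(x^n)$. Uniqueness of the NE gives $r_n>0$, and compactness of $X$ gives $r_n\to0$.

Put $x'=\Pi y_{x^n}$, $u'=-G(y_{x^n})/\alpha$ and $w=x'-x^*$. By Lemma 2(a) and (b),

$$x'\in\mathrm{NE}(u'),\qquad\|u'\|\le\frac{3r_n}{2\alpha},\qquad\|w\|\ge(n-1)r_n.$$

Let $u=u'-r_nw/(2\alpha\|w\|)$, so that $\|u\|\le2r_n/\alpha$. For any $x\in\mathrm{NE}(u)$, adding the variational inequalities of $x$ and $x'$ gives

$$\langle u'-u,x-x'\rangle\ge\langle\phi(x)-\phi(x'),x-x'\rangle\ge0 .$$

Thus $\langle w,x-x^*\rangle\ge\|w\|^2$. Every point of $\mathrm{NE}(u)$ is therefore at distance at least $\|w\|$ from $x^*$.

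Take $k=\lfloor\alpha^2/(4r_n^2)\rfloor$, so that $k\|u\|^2\le1$. The laws of the observations under the tilts $0$ and $u$ have Kullback–Leibler divergence at most $\frac12$. By Pinsker's inequality, their total variation distance is at most $\frac12$.

Consider the event $\{\|\tilde x_k-x^*\|\ge\|w\|/2\}$. Either it has probability at least $\frac14$ under the tilt $0$, or its complement has probability at least $\frac14$ under the tilt $u$. For one of the two tilts, $k$ times the mean-square distance to the equilibrium set is thus at least

$$k\|w\|^2/16\ge k(n-1)^2r_n^2/16 .$$

This tends to infinity with $n$, so (iii) fails. $\square$

## 5. Examples

The following examples are worked out analytically. In each of them $m=1$, and the gradient noise is additive with law $\mathsf N(0,I)$.

**Example 1 (a gain of order $N$).** Let $X_i=[-1,1]$ and $f_i(x_i,\sigma)=\frac{1-b}2x_i^2+bx_i\sigma$, where $b=-(1-\mu)/N$ and $0<\mu<1$. Then $\phi(x)=(I+b\mathbf 1\mathbf 1^T)x$. This matrix has the eigenvalue $\mu$ once and the eigenvalue $1$ with multiplicity $N-1$. The game is regular with $x^*=0$, and (15) gives

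$$k\,\mathbb E\|\hat x_k-x^*\|^2\to N-1+\mu^{-2}.$$

For the Euclidean divergence, the corresponding bound from (2) is at least $64N/\mu^2$. With $\mu=N^{-1/2}$, these values are $2N-1$ and $64N^2$.

**Example 2 (no strong monotonicity).** Let $N=2$, $X_i=[-1,1]$, $f_1=x_1(\sigma-x_1)$ and $f_2=-x_2(\sigma-x_2)$. Then $\phi(x)=(x_2,-x_1)$, and the unique NE is $0$. Condition (1) fails for every $\mu>0$. Near $0$ we have $r(x)=\alpha\|x\|$, so Assumption 5 holds by compactness. The game is regular and $H$ is orthogonal. Hence $k\,\mathbb E\|\hat x_k\|^2\to2$.

**Example 3 (no smoothness).** Choose a measurable set $E\subset[0,1]$ such that $E$ and its complement both have positive measure in every subinterval. Consider the Cournot game on $[0,1]^N$ with

$$F_i(x_i,z)=\int_0^{x_i}\mathbf 1_E(s)\,ds+x_i+z .$$

Its pseudo-gradient is monotone and Lipschitz, but it is not continuously differentiable on any open set. The smoothness hypotheses of [8, 9] thus fail for every tilt. Corollary 1 and Theorem 2 apply for almost every tilt.

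## 6. Conclusions

In stochastic aggregative games, the rate $\mathcal O(1/k)$ needs neither strong monotonicity nor knowledge of a growth constant. A Minty condition and an error bound suffice, and for almost every game the first implies the second. In these generic games, under mild noise conditions, players who use one sample and one message per round are asymptotically as accurate as the best centralized estimator. Sharp finite-time remainders, and the optimal constant at equilibria that are not regular, are left for future work.
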